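# The Complexity of Detecting Chaos in ReLU Networks along Sharkovsky's Ordering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chatziafratis, Nagarajan, Panageas and Wang gave a criterion for depth separation: if an interval map has a period that is not a power of two, then shallow ReLU networks need exponential width to represent its iterates. They view such a cycle as a certificate, in the manner of NP. This leaves open how hard the criterion is to check when the map is itself a network with known weights.

We show that the answer depends on where the period lies in Sharkovsky's ordering. Detecting a fixed period is NP-complete, and detecting some odd period is $\Sigma_3^p$-complete. For a period given in binary, the problem is PSPACE-complete if the period is odd and EXP-complete in general. The criterion itself is EXP-hard, even for 3-Lipschitz maps, so it provably has no polynomial-time test. The main step stores an exponentially long queue in one bounded real number, using only half-integer coefficients.

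## 1 Introduction

Most lower bounds for neural networks exhibit a single hard function. In Telgarsky's theorem [Tel16] it is the $t$-fold composition $f^t$ of a triangle wave, which oscillates too often for a small shallow network to follow. Chatziafratis, Nagarajan, Panageas and Wang [CNPW20] replaced this example by a condition on the cycles of $f$.

**Definition 1.1 (Period).** A continuous map $f:[0,1]\to[0,1]$ *has period* $n$ if some $x$ satisfies $f^n(x)=x$ and $f^j(x)\ne x$ for $0<j<n$.

They proved that any period other than a power of two forces exponentially many oscillations. This yields a depth separation when $f$ is itself computed by a network. We therefore ask:

> *Given the weights of a network, how hard is it to tell which periods it has? Does the difficulty depend on the period?*

Throughout, a *network* is a feedforward ReLU network with rational weights, one input in $[0,1]$, and one output clipped to $[0,1]$. Its *size* $s$ is the bit length of its description. Other intervals are identified with $[0,1]$ by rescaling.

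### 1.1 Sharkovsky's Theorem

Order the positive integers by
$$3\triangleright5\triangleright7\triangleright\cdots\triangleright2\cdot3\triangleright2\cdot5\triangleright\cdots\triangleright4\cdot3\triangleright4\cdot5\triangleright\cdots\triangleright8\triangleright4\triangleright2\triangleright1 .$$

**Theorem 1.2 ([Sha64]).** If $f$ has period $n$ and $n\triangleright n'$, then $f$ has period $n'$.

The leftmost period of $f$, when there is one, is its *prime period*.

**Definition 1.3 (Crossing rate).** For piecewise linear $f$, the number of solutions $x$ of $f^t(x)=y$ is a step function of $y$, if we ignore finitely many $y$. Let $C_t$ be its maximum, which is the largest number of times that $f^t$ crosses an interval. Since $C_{t+t'}\le C_tC_{t'}$, we may define $\rho(f)=\max(1,\lim_t C_t^{1/t})$.

It is known that $\log\rho(f)$ is the topological entropy of $f$, and that $\rho(f)>1$ exactly when $f$ has a period that is not a power of two [MS80, Rue17, BZL20]. Period 3 guarantees that $\rho(f)$ is at least the golden ratio $\varphi$.

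### 1.2 Memory in a Single Number - A Motivating Example

A network can decode polynomially many digits of its input and run a circuit on them. This suggests that questions about its iterates belong to PSPACE. An orbit does accumulate exponentially many digits, but the deep ones seem out of reach. The obvious way to change digit $k$ is to magnify by $2^k$ first, and that pushes the state out of the interval.

Now apply the following three maps in turn:
$$y\mapsto\tfrac32y+\tfrac12,\qquad y\mapsto\tfrac32y-\tfrac12,\qquad y\mapsto\tfrac12y .$$
The result is $\frac98y+\frac18$. We have added $\frac18$ using only halves, while hardly changing the scale. In the same way, $k$ steps can add any multiple of $2^{-k}$ in $(-1,1)$ while the scale changes by a factor less than 3. The instructions can be generated in space polylogarithmic in $k$, so the deep digits become usable memory.

### 1.3 Informal Statements of Main Theorems

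Our first result locates four questions about periods in four complexity classes.

**Theorem 1.4.** For a given network $f$:

| Does $f$ have… | Complexity |
|---|---|
| period $n$, for a fixed $n\ge2$? | NP-complete |
| some odd period greater than one? | $\Sigma_3^p$-complete |
| period $n$, for odd $n$ given in binary? | PSPACE-complete |
| period $n$, for any $n$ given in binary? | EXP-complete |

Our second result concerns the criterion of [CNPW20] itself.

**Theorem 1.5.** It is EXP-complete to distinguish networks with $\rho(f)=1$ from networks with $\rho(f)>\varphi$, even when $f$ is 3-Lipschitz. Hence, for some $c>0$, no algorithm decides in time $O(2^{s^c})$ whether a network has a period that is not a power of two.

The last assertion needs no complexity assumption. The formal statements are Theorems 3.1, 4.1 and 5.1.

### 1.4 Other Related Work

The width bounds of [CNPW20] were sharpened using Lipschitz constants [CNP20], entropy [BZL20] and the order pattern of a cycle [SC22]. Sanford and Chatziafratis [SC22] also give an easy test for certain cycles of unimodal maps.

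Verifying properties of a network is NP-complete [KBD+17], even at small width [BCCW26]. The first row of Theorem 1.4 is a routine result of this kind. To our knowledge, the other three rows and Theorem 1.5 are new.

The closest hardness results use several dimensions. Piecewise linear maps of the plane simulate Turing machines [KCG94], and entropy is uncomputable in dimension four [Koi01]. For iterated networks on $[0,1]^4$, reachability with a binary time bound is NEXP-complete [BCW26]. Finding approximate limit cycles of planar flows is PSPACE-complete [PV16].

On the interval, entropy is classically computed from the orbits of the turning points [MT88, MTr00]. We follow that approach in Section 5, and add a convergence rate that is uniform over all maps with a given number of pieces.

## 2 Further Background: The Interpolation Lemma

We use three published results. The first two can also be found in [Rue17].

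**Fact 2.1 ([Šte77]).** Let $2j+1$ be the least odd period of $f$ greater than one. Then $f$ or its mirror image $x\mapsto1-f(1-x)$ has a cycle $x_1\to x_2\to\dots\to x_{2j+1}\to x_1$ with
$$x_{2j+1}<\dots<x_3<x_1<x_2<\dots<x_{2j}.$$

**Fact 2.2 ([LMPY82]).** If $n\ge3$ is odd and $f^n(x)\le x<f(x)$ for some $x$, then $f$ has period $n$.

**Fact 2.3 ([Son85]).** Consider sentences over the reals built from rational linear inequalities, with $k$ alternating blocks of quantifiers beginning with $\exists$. For fixed $k$, deciding their truth is in $\Sigma_k^p$.

For a network, the relation $y=f(x)$ is an existential formula of this kind, with one variable per neuron.

**Tables.** A *table* of $f$ lists nodes $0=c_0<\dots<c_b=1$, between which $f$ is affine, together with the values $f(c_i)$. Each activation pattern of a network holds on an interval cut out by linear inequalities. So a network has a table with $2^{O(s)}$ entries of $\mathrm{poly}(s)$ bits, and this table can be printed in polynomial space.

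**Arithmetic in small space.** Sums, differences, products, shifts and comparisons of $\ell$-bit integers can be computed in space $O(\log^2\ell)$. So can powers with exponent at most $\ell$. When such computations are composed, intermediate bits are recomputed on demand, and the space bounds add. Thus polynomial space suffices for polynomially many nested operations, provided all the numbers have at most exponential length.

Our reductions describe maps by their values at integers. The next lemma, proved in Appendix A, turns such descriptions into networks.

**Lemma 2.4 (Interpolation Lemma).** Let $M,\Delta$ be positive integers in binary, and let $F:\{0,\dots,M\}\to[0,M]\cap\frac1\Delta\mathbb Z$. From a Boolean circuit for $i\mapsto\Delta F(i)$, one can construct in polynomial time a network that equals the piecewise linear interpolant of $F$ on all of $[0,M]$.

## 3 Odd Periods Can Be Detected in Polynomial Space

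**Theorem 3.1.** Given a network $f$:

1. For each fixed $n\ge2$, deciding whether $f$ has period $n$ is NP-complete.
2. Deciding whether $f$ has an odd period greater than one is $\Sigma_3^p$-complete.
3. Given also an odd $n\ge3$ in binary, deciding whether $f$ has period $n$ is PSPACE-complete.

### 3.1 Warm up: a fixed period

Having period $n$ is an existential sentence, so the problem is in NP.

For hardness we *juxtapose* maps. That is, we place self-maps of intervals side by side, one unit apart, and interpolate linearly across the gaps. The map is increasing on each gap. A point of a gap either stays there or falls into an adjacent interval forever. So juxtaposition creates no new cycles except fixed points.

Given a Boolean formula, juxtapose one copy of $[1,n]$ for each assignment. Use the interpolant of $1\to2\to\dots\to n\to1$ if the assignment satisfies the formula, and the identity otherwise. Lemma 2.4 gives a network that has period $n$ exactly when the formula is satisfiable.

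### 3.2 An odd period is the travel time of a monotone map

For a fixed point $z$ of $f$ and $u\in[0,z]$, put
$$G_z(u)=\min\{f^2(x):\ u\le x\le z,\ f(x)\ge z\}.$$
This is the composition of $u\mapsto\max f([u,z])$ with $v\mapsto\min f([z,v])$. Hence $G_z$ is a continuous, nondecreasing, piecewise linear self-map of $[0,z]$.

**Lemma 3.2.** Let $k\ge1$. Then $f$ has period $2k+1$ if and only if, for $f$ or its mirror image, there are a fixed point $z$ and a point $q$ with
$$q<f(q)<z\quad\text{and}\quad G_z^k(f(q))\le q. \tag{3.1}$$
Moreover, $z$ can be taken to be a node or an isolated fixed point.

*Proof.* Suppose $f$ has period $2k+1$, and take the cycle of Fact 2.1, so that $j\le k$. Let $z$ be the least fixed point in $(x_1,x_2)$, which is a node or is isolated. Let $q=x_{2j+1}$, so that $f(q)=x_1$. We have $G_z(x_{2i-1})\le x_{2i+1}$ for $1\le i\le j$. By monotonicity, the sequence $G_z^i(x_1)$ is nonincreasing and $G_z^j(x_1)\le q$. This gives (3.1).

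Conversely, assume (3.1) and let $E=\{x\in[f(q),z]:f(x)\ge z\}$. Then $f^2(E)\supseteq[G_z(f(q)),z]$, and by induction
$$f^{2k}(E)\supseteq[G_z^k(f(q)),z]\ni q .$$
Choose $x\in E$ with $f^{2k}(x)=q$. Then $x\neq z$, so $f^{2k+1}(x)=f(q)\le x<z\le f(x)$. Now apply Fact 2.2. ∎

**Membership in PSPACE.** We try each candidate $z$, for $f$ and for its mirror image. A running maximum or minimum adds at most one node per piece, so its table can be printed in polynomial space.

When two *monotone* maps are composed, their numbers of nodes at most add, because each node of the outer map creates at most one new node. The bit length of an entry, stored as an unreduced fraction, grows by at most a constant factor. Repeated squaring therefore produces the table of $G_z^k$ in $O(\log k)$ rounds, and every intermediate table has length $k^{O(1)}2^{O(s)}$. By Section 2, this takes polynomial space.

For each piece of $f$ and each piece of $G_z^k$, condition (3.1) is a constant number of linear inequalities in $q$. We test these systems in turn.

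**Membership in $\Sigma_3^p$.** Suppose $q<f(q)<z$. We claim that (3.1) holds for some $k$ exactly when both of the following hold:

- (i) $G_z(u)<u$ for every $u\in(q,f(q)]$;
- (ii) $G_z(u)\le q$ for some $u\in(q,z]$.

If (i) fails at $u$, the $G_z$-iterates of $f(q)$ never go below $u$. If (ii) fails, they stay above $q$.

Now suppose that both hold and the iterates stay above $q$. By (i), they decrease to a fixed point of $G_z$, which must be $q$. They then pass below the $u$ of (ii), and the next iterate is at most $q$. This contradiction proves the claim.

An upper bound on $G_z(u)$ is an existential statement. The whole condition therefore has the form $\exists\forall\exists$, and Fact 2.3 applies.

### 3.3 Travel times encode quantifiers

Let $M\ge1$ and $g:\{0,\dots,M\}\to\{0,\dots,M+1\}$, with $g(0)=0$. The *spiral* of $g$ is the self-map of $[-M-1,M]$ that interpolates
$$f(i)=-g(i),\qquad f(-i)=i\quad(0\le i\le M),\qquad f(-M-1)=-1 .$$
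Put $r_0=1$, and $r_{j+1}=\max_{i\le r_j}g(i)$ as long as $r_j\le M$. Let $\tau$ be the first index with $r_\tau=M+1$, or $\infty$ if there is none.

**Lemma 3.3.** The least odd period of the spiral greater than one is $2\tau+1$. If $\tau=\infty$, there is no such period.

*Proof.* We have $f^{2j}([-1,0])=[-r_j,0]$ for $j\le\tau$, and $f^{2j+1}([-1,0])=[0,r_j]$ for $j<\tau$.

A cycle of odd period $n>1$ avoids $0$, so it has consecutive points $q,f(q)$ of the same sign. This forces $q<-M$ and $f(q)\in[-1,0)$. Since $q=f^{n-1}(f(q))$, we get $n-1\ge2\tau$.

If $\tau$ is finite, choose $x\in[-1,0)$ with $f^{2\tau}(x)=-M-1$. Then $f^{2\tau+1}(x)=-1\le x<f(x)$, and Fact 2.2 applies. ∎

**$\Sigma_3^p$-hardness.** Consider a sentence $\exists\alpha\,\forall\beta\,\exists\gamma\ \Phi(\alpha,\beta,\gamma)$, whose variables are bit strings read as integers in $[0,B)$. Put $M=1+B^2$. For each $\alpha$, define $g_\alpha(0)=0$, $g_\alpha(1)=1+B$, and
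$$g_\alpha(2+\beta B+\gamma)=\begin{cases}\min\{1+(\beta+2)B,\ M+1\}&\text{if }\Phi(\alpha,\beta,\gamma),\\0&\text{otherwise.}\end{cases}$$

If every $\beta$ has a witness $\gamma$, then $r_j=1+jB$ for $j\le B$, and $\tau=B+1$. If some $\beta$ has none, then $\{0,\dots,1+(\beta+1)B\}$ is invariant under $g_\alpha$, and $\tau=\infty$.

Juxtapose the spirals of all the $g_\alpha$. The result has an odd period greater than one exactly when the sentence is true.

**PSPACE-hardness.** Unfold a quantified Boolean formula into a complete binary AND/OR tree. Give the leaves height 1, and let $k$ be the height of the root. We evaluate the tree by nondecreasing maps of $\{-k,\dots,k\}$, in the manner of planar branching programs [BLMS99].

A vertex of height $i$ receives a list of maps, each fixing every $y$ with $|y|\ge i$. Their composition will send $0$ to $i$ if the vertex is true, and to $-i$ if it is false. Below, points that are not mentioned are fixed.

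A leaf uses the single map $0\mapsto\pm1$. An OR vertex of height $i+1$ uses, in order:

1. the list of its first child;
2. the map sending $i$ to $i+1$ and all of $\{-i,\dots,i-1\}$ to $0$;
3. the list of its second child;
4. the map $\pm i\mapsto\pm(i+1)$.

An AND vertex uses the mirror image of step 2. All these maps are nondecreasing, and correctness follows by induction. Let $h_0,\dots,h_{L-1}$ be the list of the root. Given $j$, we can find $h_j$ in polynomial time by descending the tree.

Encode pairs by $[j,y]=2+(2k+1)j+(y+k)$, and put $M+1=[L,k]$. Define $g(1)=[0,0]$ and $g([j,y])=[j+1,h_j(y)]$ for $j<L$, with $g=0$ elsewhere. By monotonicity,
$$r_{j+1}=[\,j,\ h_{j-1}\circ\dots\circ h_0(0)\,]\qquad(0\le j\le L).$$
So $\tau\le L+1$ exactly when the formula is true. By Lemma 3.3 and Theorem 1.2, this holds exactly when the spiral has period $2L+3$.

*Proof of Theorem 3.1.* Part 1 is Section 3.1. For parts 2 and 3, membership is Section 3.2. Hardness follows by applying Lemma 2.4 to the two constructions above. ∎

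## 4 Exponential-Time Lower Bounds for Even Periods

Odd periods depend only on a monotone map, whose iterates have few pieces. A large power of two in the period removes this restriction, because it can serve as a clock.

**Theorem 4.1.** For every language $\mathcal A\in\mathrm{EXP}$, there is a polynomial-time algorithm that maps a word $w$ to a 3-Lipschitz network $f$ and a power of two $T$, such that:

- if $w\notin\mathcal A$, then $f$ has prime period $T$ and $\rho(f)=1$;
- if $w\in\mathcal A$, then $f$ has prime period $3T$ and $\rho(f)\ge2^{3/4}>\varphi$.

### 4.1 One bounded register holds an exponentially long queue

A *register machine* is a deterministic polynomial-space Turing machine, called the control, together with one real register $y$. In each step, the control may branch on the sign of $y$, or execute
$$y\leftarrow\lambda y+e,\qquad\lambda\in\{\tfrac12,1,\tfrac32,2\},\quad e\in\{0,\pm\tfrac12,\pm1\}.$$

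**Lemma 4.2.** Every language in EXP is decided in exponential time by a register machine with the following properties, for every initial register value $\xi\in[-1,1]$.

1. The run of the control does not depend on $\xi$.
2. We always have $|y|\le9$, and $|y|\ge1$ at every sign test.
3. The final value of $y$ is an affine function of $\xi$ whose range contains $[-1,1]$.

Storing a computation in rapidly decreasing digits is familiar from [KR89]. The addition procedure below is related to numeration in base $3/2$ [AFS08].

*Proof.* A finite automaton with a first-in, first-out queue of bits simulates a Turing machine with quadratic slowdown, by cycling the tape through the queue. So it suffices to implement at most $Q=2^{\mathrm{poly}(|w|)}$ queue operations. We may assume that the queue starts and ends empty, and is never read while empty.

Let $s_i\in\{\pm1\}$ be the $i$-th bit ever enqueued, where $1\le i\le Q$. Let $Y=\sum s_i4^{-i}$, summed over the bits currently in the queue. The control stores the indices of the head and the tail.

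Put $K=2Q+4$ and $k=K+Q+1$. The machine first halves $y$ a total of $K$ times. Between queue operations it then maintains
$$y=D\,(Y+2^{-K}\xi+\eta),\qquad1\le D<3. \tag{4.1}$$
Here $D$ is a power of 3 divided by a power of 2, and the control stores the two exponents. Initially $D=1$ and $\eta=0$. The error $\eta$ will be independent of $\xi$ and change by at most $2^{-k}$ per operation. Hence
$$|\eta|\le2^{-K-1},\qquad|2^{-K}\xi+\eta|\le\tfrac3{32}4^{-Q},\qquad|y/D|\le\tfrac12 .$$

**Adding $\pm4^{-i}$ to $Y$.** Choose slopes $\lambda_1,\dots,\lambda_k$ one at a time. Write $\Lambda_j=\lambda_1\cdots\lambda_j$, with $\Lambda_0=1$. Take $\lambda_j=\frac32$ if $D\Lambda_{j-1}<2$, and $\lambda_j=\frac12$ otherwise. Then $D\Lambda_j\in[1,3)$ for all $j$.

Write $\Lambda_k=3^a/2^k$ and $D'=D\Lambda_k$, and define the integers
$$W=\lfloor2^k4^{-i}D'\rfloor,\qquad U=W\left(\frac{2^{2k+1}+1}{3}\right)^{a}.$$
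We have $0\le W<2^k$ and $3^aU\equiv W\pmod{2^k}$. So the fractional parts $\theta_j$ of $\Lambda_jU$ satisfy $\theta_0=0$ and $\theta_k=W/2^k$. Put
$$e_j=\theta_j-\lambda_j\theta_{j-1}=\lambda_j\lfloor\Lambda_{j-1}U\rfloor-\lfloor\Lambda_jU\rfloor .$$
The first expression lies in $(-\frac32,1)$, and the second lies in $\frac12\mathbb Z$. Thus both $e_j$ and $-e_j$ are allowed constants.

The machine executes $y\leftarrow\lambda_jy\pm e_j$ for $j=1,\dots,k$, with the same sign throughout. If the register starts at $y$, then after $j$ steps it holds $\Lambda_jy\pm\theta_j$. This has absolute value less than $\frac52$. At the end it holds $\Lambda_ky\pm W/2^k$. So (4.1) is restored with $D'$ and $Y\pm4^{-i}$, and $\eta$ has changed by at most $2^{-k}$.

The control can find $\lambda_j$ and $e_j$ in polynomial space. It obtains the slopes by updating two exponents and comparing a power of 3 with a power of 2. The number $(2^{2k+1}+1)/3=1+2+2^3+\dots+2^{2k-1}$ has explicit binary digits. Then $e_j$ results from a bounded number of nested operations, of the kinds listed in Section 2, on integers of exponential length.

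**Queue operations.** To enqueue $s_i$, add $s_i4^{-i}$.

To dequeue, let $i$ be the index of the head. Then $4^is_iY\in[\frac23,\frac43]$, so $4^is_i\,y/D\in[\frac12,\frac32]$. After $2i+1$ doublings we have $s_iy\in[1,9]$, and a sign test reveals $s_i$. The machine then halves $2i+1$ times and adds $-s_i4^{-i}$.

**Halting.** At the end $Y=0$. After $K+1$ doublings, the register holds $2D(\xi+2^K\eta)$. As $\xi$ ranges over $[-1,1]$, this value stays in $[-9,9]$ and covers $[-1,1]$.

There are exponentially many register instructions, and each is prepared in polynomial space. So the total time is exponential. ∎

### 4.2 Period doubling runs the machine in a loop

We would like to restart the machine after it halts. Continuity makes this delicate, since a branch leading back to the start also covers the configurations in between, and could create unwanted cycles. We avoid this by arranging time in the classical pattern of a period-doubling cycle.

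**One pass.** Number the configurations of the control by $0\le\sigma<S$, where $S$ is a power of two. Treat invalid codes as rejecting, and let $\sigma_0$ be the initial configuration. Put
$$B=64S=2^\kappa,\qquad\langle\sigma,y\rangle=64\sigma+32+y,\qquad X=\{\langle\sigma_0,\xi\rangle:|\xi|\le1\}.$$

We define three self-maps of $[0,B]$, each affine between consecutive integers.

- The *step* $g$ sends $\langle\sigma,y\rangle$, for integers $|y|\le9$, to the code $\langle\sigma',y'\rangle$ of the next state. A test treats 0 as negative. Accepting configurations do nothing, and rejecting ones only set $y$ to 0. All other integers go to 0. Since $|y'|\le19$, the values lie in $[0,B]$.
- The *reset* sends $\langle\sigma,y\rangle$ to $\langle\sigma_0,y\rangle$ for $y\in\{0,\pm1\}$. It sends all other integers to $\langle\sigma_0,0\rangle$.
- The *fold* is $\langle\sigma_0,y\rangle\mapsto\langle\sigma_0,1-2\min(|y|,1)\rangle$, where $y$ ranges over all values that give a point of $[0,B]$.

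By property 2 of Lemma 4.2, $g$ follows the machine exactly from every point of $X$. Its slopes are at most $B$ in absolute value. So we can write it as the 1-Lipschitz map $g/B$, followed by $\kappa$ copies of $x\mapsto\min(2x,B)$.

Let $T_0$ bound the running time, and choose $T=2^J\ge4(T_0(\kappa+1)+1)$ with $J$ polynomial in $|w|$. Form a list $h_0,\dots,h_{T-1}$ of 2-Lipschitz maps: first the factors of $g^{T_0}$, then the reset, then folds. There are at least $3T/4$ folds. The composition $H=h_{T-1}\circ\dots\circ h_0$ maps $[0,B]$ into $X$.

If $w\notin\mathcal A$, then $H$ is constant on $X$. So its only cycle is a fixed point.

If $w\in\mathcal A$, then by property 3 a subinterval of $X$ arrives at the first fold as an affine copy of $X$. So $X$ contains $2^{3T/4}$ intervals with disjoint interiors, each mapped onto $X$ by $H$. Choose two disjoint ones, $X_0$ and $X_1$. The coverings $X_0\to X_0\to X_1\to X_0$ give a point of period 3 for $H$.

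**The clock.** Starting from $[0,3^JB]$, remove middle thirds $J$ times. Label the $2^j$ intervals of level $j$ by residues modulo $2^j$, giving the children of label $r\in[0,2^j)$ the labels $r$ and $r+2^j$. The final intervals $I_0,\dots,I_{T-1}$ have length $B$.

Let $f$ map $I_i$ into $I_{i+1\bmod T}$ by a translated copy of $h_i$, and let $f$ be affine across every removed gap.

**Claim 4.3.** The map $f$ is 3-Lipschitz. Every cycle that avoids $\bigcup_iI_i$ has period dividing $T$.

*Proof.* The level-$j$ interval labelled $r$ is the convex hull of the $I_i$ with $i\equiv r\pmod{2^j}$. So $f$ maps it into the level-$j$ interval labelled $r+1$. In particular, the slope on its middle third has absolute value at most 3.

Given a cycle avoiding the $I_i$, let $j<J$ be the deepest level that it meets. The union of the level-$j$ intervals is invariant, so the whole cycle lies in their middle thirds. On the points of the cycle in one middle third, $f^{2^j}$ is given by a single affine formula. An affine map of the line has only cycles of length one or two. Hence the period is $2^j$ or $2^{j+1}$. ∎

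*Proof of Theorem 4.1.* The nodes of $f$ are integers. Its values at integers are multiples of $1/(2\cdot3^JB^2)$ and are computable in polynomial time. So Lemma 2.4 gives a network for $f$.

Cycles in $\bigcup_iI_i$ correspond to cycles of $H$, with periods multiplied by $T$. Together with Claim 4.3, this gives prime period $T$ when $w\notin\mathcal A$, and hence $\rho(f)=1$. When $w\in\mathcal A$, it gives prime period $3T$. In that case $C_{jT}\ge2^{3jT/4}$ for all $j$, so $\rho(f)\ge2^{3/4}$. ∎

## 5 Counting Crossings Gives Matching Algorithms

Guessing the pieces visited by a cycle would only place the period problem in NEXP. In one dimension, we can count solutions instead of guessing them.

**Theorem 5.1.** Given a table of $f$ of bit length $\ell$:

1. whether $f$ has period $n$ can be decided in time $\mathrm{poly}(\ell,n)$;
2. $\log\rho(f)$ can be approximated within $\varepsilon$ in time $\mathrm{poly}(\ell,1/\varepsilon)$.

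**A recursion for crossings.** We consider step functions $\psi$ that vanish outside $[0,1]$, and identify two that differ at finitely many points. Put
$$(\mathcal L\psi)(y)=\sum_{f(x)=y}\psi(x),$$
so that $C_t=\max\mathcal L^t\mathbf 1_{[0,1]}$. Represent $\psi$ by its vector of jumps
$$\nu=\sum_x\big(\psi(x^+)-\psi(x^-)\big)\delta_x\in\ell^1([0,1]).$$

Let $\epsilon_i\in\{0,\pm1\}$ be the sign of the slope on $(c_{i-1},c_i)$. Define $A\delta_x=\epsilon_i\delta_{f(x)}$ for $x$ in that piece, and $A\delta_x=0$ at nodes. Restricting $\psi$ to each piece and pushing it forward shows that $\mathcal L\psi$ has jump vector
$$A\nu+\sum_{i=1}^b\epsilon_i\Big(\psi(c_{i-1}^+)\,\delta_{f(c_{i-1})}-\psi(c_i^-)\,\delta_{f(c_i)}\Big). \tag{5.1}$$

The one-sided values of $\psi$ are partial sums of $\nu$. If $\psi$ is the indicator of a rational interval, then $\mathcal L^t\psi$ has at most $2+2bt$ jumps, each of size at most $b^t$. Their locations have polynomially many bits. So (5.1) computes $\mathcal L^t\psi$ in time polynomial in $t$ and the input length.

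The following claim, proved in Appendix B, tells us how large $t$ must be.

**Claim 5.2.** For every $f$ with $b$ pieces and every $t\ge1$,
$$0\le\frac1t\log\max(1,C_t)-\log\rho(f)\le O\!\left(\frac{b\log(2bt)}{\sqrt t}\right),$$
with an absolute implied constant.

*Proof of Theorem 5.1.* Part 2 follows from Claim 5.2, with $t=\mathrm{poly}(b/\varepsilon)$.

For part 1, assume $n\ge2$. Put $d=n/2$ if $n$ is a power of two. Otherwise let $d$ be the largest power of two dividing $n$. A divisor of $n$ that does not divide $d$ either equals $n$ or precedes it in Sharkovsky's ordering. So $f$ has period $n$ exactly when the inclusion $\mathrm{Fix}(f^d)\subseteq\mathrm{Fix}(f^n)$ is strict.

Let $Z=\{f^j(c_i):0\le j\le n,\ 0\le i\le b\}$. We test the points of $Z$ directly. It remains to count the fixed points of $f^t$, for $t\in\{d,n\}$, in each component $V=(\alpha,\beta)$ of $[0,1]\setminus Z$.

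The values of $f^t$ at its breakpoints and at $0,1$ lie in $Z$. Therefore $f^{-t}(V)$ is a disjoint union of open intervals, called *branches*, each mapped affinely onto $V$. A branch whose closure lies in $V$ contains exactly one fixed point.

At most two other branches meet $V$, since each must contain the points just right of $\alpha$ or just left of $\beta$. We find these exceptional branches, with their affine formulas, by following $\alpha^+$ and $\beta^-$ for $t$ steps. We then solve for their fixed points in $V$ directly. If there are infinitely many, then $f^t$ is the identity on all of $V$.

To count the branches with closure in $V$, pick $y\in V\setminus\{f^t(\alpha),f^t(\beta)\}$. Compute $(\mathcal L^t\mathbf 1_V)(y)$ and subtract the contribution of the exceptional branches.

Finally, $\mathrm{Fix}(f^d)$ and $\mathrm{Fix}(f^n)$ agree on $V$ exactly when the two counts, finite or infinite, agree. ∎

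*Proof of Theorems 1.4 and 1.5.* The first three rows of Theorem 1.4 are Theorem 3.1. For the last row, and for the gap problem of Theorem 1.5, hardness is Theorem 4.1, with $n=3T$. Membership follows by expanding the network into its table and applying Theorem 5.1.

By the time hierarchy theorem, some language in EXP cannot be decided in time $O(2^{|w|})$. Theorem 4.1 reduces it to networks of size $|w|^{O(1)}$. This gives the lower bound $2^{s^c}$. ∎

## 6 Further discussions

### 6.1 Periods as Certificates

A short cycle is an efficient certificate, as [CNPW20] observes. Our results show that the criterion as a whole has no such certificates. If every network satisfying it had a polynomial-length proof checkable in polynomial time, then NP would equal EXP. Even for odd periods alone, such proofs would collapse the polynomial hierarchy to NP.

The difficulty comes from the depth of $f$. With one hidden layer, the table has polynomial length, and Theorem 5.1 approximates $\log\rho(f)$ to any inverse-polynomial accuracy in polynomial time.

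### 6.2 What Is Not Covered

Our exponential-time algorithms need either a specified period or a gap in the crossing rate. For the bare question of whether $\rho(f)>1$, we prove EXP-hardness but no matching upper bound.

The hard instances have exponentially long cycles and rely on exact arithmetic. The results concern the worst case, and do not address random or trained networks.

## A Proof of the Interpolation Lemma

We combine bit extraction with shifted grids, as in [Yar18]. Choose $k$ with $2^k\ge M+8$. For $r\in\{0,1,2,3\}$ and $x\in[0,M]$, put
$$y=x+4-r,\qquad w_r(x)=\mathrm{ReLU}\big(1-\mathrm{dist}(y,4\mathbb Z)\big).$$
The maps $y\mapsto|y-2^j|$, applied for $j=k-1,\dots,2$, preserve this distance and end in $[0,4]$. There the distance equals $2-|y-2|$. So $w_r$ has a small network.

Where $w_r(x)>0$, there is a unique integer $i\equiv r\pmod4$ with $|x-i|<1$. Also, $v=x+6-r$ is at distance more than 1 from $4\mathbb Z$. For $j=k-1,\dots,2$, compute
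$$\beta_j=\min\big(1,\mathrm{ReLU}(v-2^j)\big),\qquad v\leftarrow v-2^j\beta_j .$$
Where $w_r>0$, the $\beta_j$ are exactly the binary digits of $i+4-r$. Elsewhere they lie in $[0,1]$.

Feed these digits to a circuit for $\Delta F(i)$, built from NAND gates $1-\mathrm{ReLU}(a+b-1)$. Its outputs $o_{r,j}$ always lie in $[0,1]$, and they are the digits of $\Delta F(i)$ where $w_r>0$. Therefore
$$\frac1\Delta\sum_{r=0}^3\sum_j2^j\min(w_r,o_{r,j})=\sum_{i=0}^MF(i)\,\mathrm{ReLU}(1-|x-i|).$$
The left side is a network of polynomial size, and the right side is the interpolant. ∎

## B The Rate of Convergence of the Crossing Numbers

We prove Claim 5.2. The lower bound is submultiplicativity. For the upper bound, we use a determinant of the kind introduced in [MT88].

Let $\nu_t$ be the jump vector of $\mathcal L^t\mathbf 1_{[0,1]}$, so that $\|\nu_0\|_1=2$. Equation (5.1) has the form
$$\nu_{t+1}=A\nu_t+\sum_{i=1}^{2b}v_i(\nu_t)\,u_i .$$
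Here the operator $A$, the functionals $v_i$ and the vectors $u_i$ all have norm at most 1, and $|v_i(\nu_t)|\le C_t$. Unrolling gives
$$\nu_t=A^t\nu_0+\sum_{j<t}\sum_iv_i(\nu_j)\,A^{t-1-j}u_i. \tag{B.1}$$

The functions $F_i(z)=\sum_tv_i(\nu_t)z^t$ are holomorphic for $|z|<1/\rho$. By (B.1), they satisfy $(I-zP)F=a$, where
$$a_i(z)=\sum_tv_i(A^t\nu_0)z^t,\qquad P_{ii'}(z)=\sum_tv_i(A^tu_{i'})z^t .$$

Fix $\varepsilon\in(0,1]$ and put $R=e^{-\varepsilon}/\rho$. For $|z|\le R$, all entries of $a$ and of $I-zP$ have modulus at most $2/(1-e^{-\varepsilon})\le4/\varepsilon$. Let $D=\det(I-zP)$. Cramer's rule gives $DF_i=D_i$, with
$$D(0)=1,\qquad|D|,|D_i|\le e^E,\qquad E=2b\log(8b/\varepsilon).$$
Hence $\log^+|F_i|\le E-\log|D|$. By Jensen's formula, the mean of $\log|D|$ on $|z|=R$ is nonnegative. So the mean of $\log^+|F_i|$ on that circle is at most $E$.

The function $\log^+|F_i|$ is subharmonic. On the circle of radius $r=e^{-\varepsilon}R$, the Poisson inequality therefore gives
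$$\log^+|F_i|\le\frac{R+r}{R-r}\,E\le\frac{4E}{\varepsilon}.$$
Cauchy's estimate now yields $|v_i(\nu_t)|\le e^{4E/\varepsilon}(\rho e^{2\varepsilon})^t$. Substituting into (B.1),
$$\max(1,C_t)\le\max(1,\|\nu_t\|_1)\le4bt\,e^{4E/\varepsilon}(\rho e^{2\varepsilon})^t .$$
Take logarithms, divide by $t$, and choose $\varepsilon=t^{-1/2}$. ∎
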